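\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Ed}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pk}{\mathcal{P}_{\mathrm{known}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Minimax Limits of Direct Density Ratio Estimation\\ under Heavy Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
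Weighted density ratio estimation (DRE) learns a $k$-sparse difference between two $d$-parameter models from $\mathrm{poly}(k)\log d$ observations, even if both datasets contain many outliers of small weight.
It determines the ratio only up to a constant factor.
We show that no method can extend this guarantee to the ratio itself, and we find the minimax rates.
For an unbounded ratio with a nonparametric target distribution, outliers of arbitrarily small weight are as harmful as unrestricted outliers.
For Ising models of any fixed width above one, the minimax error under heavy contamination is of order $\min\{1,\sqrt{d/n}\}$ at every sparsity level, even if the difference is one-sparse and known.
Estimating the two densities separately attains this rate, so direct estimation loses its entire advantage.
The bounds match without logarithmic factors.
For the same weight function and width below one, the growth with the dimension disappears.
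\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) rests on the idea that a ratio $p/q$ can be much easier to learn than $p$ and $q$ \cite{sugiyama}.
Markov networks give a precise example.
If two networks with $d$ parameters differ in only $k$ of them, then under regularity conditions the difference can be learned from $\mathrm{poly}(k)\log d$ observations, although both networks may be dense \cite{liu2017}.

Nagumo and Fujisawa carried this advantage over to contaminated data.
Their method, Weighted DRE \cite{nf2024}, has doubly strong robustness: both datasets may contain a large fraction of outliers, provided that the weighted values of the outliers are at most a small number $\nu$.
For sample size $n$ and contamination ratio $\eps$, they proved sparse consistency and an error of order $\sqrt{k\log d/n}+\eps\nu\sqrt{k}$, allowing the ratio to be unbounded \cite{nf2025}.

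That theorem concerns the parameter $\theta$ in the model $r(x)=C\exp(\theta^Th(x))$.
To report the ratio, or a divergence between the two distributions, one also needs the normalizing term $C$.
The normalizing term of Weighted DRE is off by a factor that depends on the unknown contamination ratios and remains as $\nu\to0$ \cite[Lemma F.1]{nf2025}.
We ask whether a better estimator can recover this one remaining number at a comparable cost.

The answer is negative in two senses.
First, if the target distribution is nonparametric, as in \cite{nf2025}, the minimax rate for $C$ does not depend on $\nu$, and it is a constant when both datasets are heavily contaminated.
Second, a parametric model restores consistency but removes the benefit of sparsity.
For Ising models on $m$ variables, with $d=m(m+1)/2$ parameters, order $d$ observations are necessary and sufficient.
The hard instances satisfy the assumptions of \cite{nf2025} with $k=1$ and dimension-free constants.
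Thus $\theta$ costs order $\log d$ observations, while $C$ costs order $d$.

Several earlier results are related.
Kanamori and Fujisawa \cite{kf2015} estimate a contamination ratio jointly with a parametric density.
Unbounded ratios without contamination are studied in \cite{xu2025,liu2026}, and the cost of estimating a normalizing constant from one clean sample in \cite{cd2018,bs2026}.
Gangrade, Nazer, and Saligrama \cite{gns2020} show that testing for changes in an Ising model can be about as hard as learning its structure.
Their bounds concern an unknown difference and clean data, whereas ours hold for a known difference and are caused by contamination.

Our matching upper bound requires learning an Ising model in total variation when an entire mode may be hidden by outliers.
With clean data the minimax rate is $\sqrt{d/n}$ \cite{dmr2020}; see \cite{dky2025} for pseudo-likelihood estimators and \cite{fkt2020,lwz2023} for parameter estimation from truncated data.
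Passing through the Euclidean error of the parameters would require order $d^2$ observations.
We reach order $d$ by applying sample-split Newton steps to a weighted form of the interaction screening loss of Vuffray, Misra, Lokhov, and Chertkov \cite{vmlc2016}.

Section \ref{sec:dre} recalls Weighted DRE.
Section \ref{sec:results} states the assumptions and results.
Section \ref{sec:proof} proves the main theorem from lemmas whose proofs, with all remaining proofs, are in the appendices.

\section{Density Ratio Estimation}\label{sec:dre}

\subsection{Parametric Density Ratio}

Let $p^*$ and $q^*$ be strictly positive reference and target densities, with respect to Lebesgue or counting measure, such that
\[
r^*(x)=\frac{p^*(x)}{q^*(x)}=C^*\exp(\theta^{*T}h(x)),\qquad \theta^*\in\mathbb{R}^d.
\]
Given $\theta^*$, either distribution determines the normalizing term:
\begin{equation}\label{eq:C}
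C^*=\E_{p^*}\big[e^{-\theta^{*T}h}\big]=1\big/\E_{q^*}\big[e^{\theta^{*T}h}\big].
\end{equation}

\subsection{Robust Density Ratio Estimation}

The contaminated distributions are
\[
p^\dagger=(1-\eps_p)p^*+\eps_p\delta_p,\qquad q^\dagger=(1-\eps_q)q^*+\eps_q\delta_q.
\]
For a weight function $w>0$, Weighted DRE minimizes the $\ell_1$-penalized empirical version of
\[
-\E_{p^\dagger}[w\,\theta^Th]+\E_{p^\dagger}[w]\log\E_{q^\dagger}\big[we^{\theta^Th}\big].
\]
The weighted values of an outlier are $w$ and $we^{\theta^Th}$, for $\theta$ in a compact set $\Theta$, multiplied by at most three features \cite[Assumption 3.4]{nf2025}.
Even in the limit where these values vanish, the fitted normalizing term at $\theta^*$ is
\[
\frac{\E_{p^\dagger}[w]}{\E_{q^\dagger}[we^{\theta^{*T}h}]}=\frac{1-\eps_p}{1-\eps_q}\,C^*.
\]
Correcting it requires deciding how many of the observations with small weight are inliers.

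\section{Minimax Analysis of the Density Ratio}\label{sec:results}

\subsection{Problem Setting}

We observe two independent i.i.d.\ samples of size $n$, one from $p^\dagger$ and one from $q^\dagger$.
Conditioning on the numbers of outliers gives the sampling scheme of \cite{nf2025}.
The contamination ratios are unknown, with known bounds $\eps_p\le\beps_p<1$ and $\eps_q\le\beps_q<1$.
An instance specifies the true distributions, the outlier distributions, and the contamination ratios.

The loss is the largest bias of importance weighting over bounded functions:
\[
\|\hat r-r^*\|_{L^1(q^*)}=\sup_{|g|\le1}\big|\E_{q^*}[\hat rg]-\E_{p^*}[g]\big|.
\]
For $\hat r=\hat Ce^{\theta^{*T}h}$ it equals $|\hat C/C^*-1|$.
The minimax error over a class $\cP$ of instances is
\[
\cR(\cP)=\inf\Big\{t:\ \inf_{\hat r}\sup_{\cP}P\big(\|\hat r-r^*\|_{L^1(q^*)}>t\big)\le\tfrac14\Big\}.
\]
The estimator $\hat r=0$ shows that $\cR(\cP)\le1$.

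\medskip
\textit{Notation.}
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants whose dependence is given in each statement, and $c$ is a small positive constant of the same kind.
For $x\in\{\pm1\}^m$, let $\bar x=m^{-1}\sum_ix_i$, and let $x_{-i}$ omit the $i$-th coordinate.
We write $\partial_jf=(f|_{x_j=1}-f|_{x_j=-1})/2$ and $|\partial f|^2=\sum_j(\partial_jf)^2$.

\subsection{Unbounded Ratio with a Nonparametric Target}

On $\mathbb{R}^2$, take $h(x)=x_1^2$, $\theta^*=1/8$, $\Theta=[0,1/4]$, and the weight $w(x)=\exp(-\|x\|_4^4)$ of \cite{nf2025}.
Let $\varphi$ be the standard Gaussian density.
For $\alpha\in(1,2]$ and $\nu\in(0,\infty]$, let $\cP_{\alpha,\nu}$ consist of the instances with
\[
q^*\ge\varphi/2,\qquad \E_{q^*}\big[e^{\alpha\theta^*h}\big]\le4,
\]
whose outliers lie in $O_\nu=\{(1+h)^3e^{h/4}w\le\nu\}$.
All weighted values of the outliers are then at most $\nu$.
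Since $p^*\ge\varphi/8$, the weighted masses and the weighted Fisher information are bounded below by absolute constants, as required in \cite{nf2025}.

\begin{theorem}\label{thm:np}
With constants depending only on $\alpha$,
\[
\cR(\cP_{\alpha,\nu})\asymp\frac1{\sqrt n}+\min\Big\{\beps_p,\ \Big(\beps_q+\frac1n\Big)^{1-1/\alpha}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:np}.
The rate is the same for every $\nu>0$ as for unrestricted outliers, $\nu=\infty$.
If both datasets are heavily contaminated, no estimator is consistent.
If only the reference dataset is, the tail of the ratio lowers the rate from $n^{-1/2}$ to $n^{-(1-1/\alpha)}$, the usual rate for a mean under an $\alpha$-th moment condition \cite{dllo2016}.

\subsection{Assumptions for Markov Networks}

We now restrict the true distributions so that $C^*$ is identifiable.
An Ising model on $\{\pm1\}^m$, $m\ge2$, has density proportional to $e^{U(x)}$, where $U(x)=\frac12x^TJx+b^Tx$ and $J$ is symmetric with zero diagonal.
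Its width is $\max_i(|b_i|+\sum_j|J_{ij}|)$.
The features $h$ are the $d=m(m+1)/2$ monomials $x_i$ and $x_ix_j$, $i<j$.

\begin{assumption}[Bounded Width]\label{as:width}
Both $p^*$ and $q^*$ are Ising models of width at most $\lambda$.
\end{assumption}

The networks may be dense and multimodal, and $r^*$ may be exponentially large in $m$.

\begin{assumption}[Weight Function]\label{as:weight}
We have $0<w\le1$ and $|\partial w|\le L$.
Let $w_{ij}(x)$ be the minimum of $w$ over the four values of $(x_i,x_j)$, with the other coordinates fixed.
For a known $a>0$ and all $i\ne j$,
\[
\E_{p^*}[w_{ij}]\ge4a,\qquad\E_{q^*}[w_{ij}]\ge4a.
\]
\end{assumption}

When one flip changes $w$ only slightly, the last condition amounts to a lower bound on the mean weight of the inliers, as in \cite{nf2025}.
It is a two-coordinate version of the fatness condition of \cite{fkt2020}.
It excludes, for example, a weight that discards all points with $x_1=-1$.

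\begin{assumption}[Outliers]\label{as:out}
Both $\delta_p$ and $\delta_q$ are supported on $\{w\le a\}$.
\end{assumption}

\subsection{Main Theorem}

We first give a guarantee for separate estimation, valid for every weight function above.
Let $n^*=n\min\{1-\eps_p,1-\eps_q\}$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:width}--\ref{as:out} hold, and let $\hat p,\hat q$ be the estimators of Section \ref{sec:est}.
For every $\gamma>0$ there is $K=K(\lambda,L,a,\gamma)$ such that, if $n^*\ge Kd$, then with probability at least $1-\gamma$,
\[
\|\hat p-p^*\|_1+\|\hat q-q^*\|_1+\|\hat p/\hat q-r^*\|_{L^1(q^*)}\le K\sqrt{d/n^*}.
\]
\end{theorem}

To show that this cannot be improved, take the weight
\begin{equation}\label{eq:w}
w(x)=\max\{\nu/e,\ \bar x\},\qquad0<\nu\le a,
\end{equation}
for which we may set $L=1$.
Let $\cP_k$ consist of the instances satisfying Assumptions \ref{as:width}--\ref{as:out} whose $\theta^*$ has at most $k$ nonzero entries.
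For a fixed $\vartheta\in(0,1/4]$, let $\Pk\subset\cP_1$ be the subclass in which $r^*(x)=C^*e^{\vartheta x_1}$ and all outliers satisfy $\bar x\le0$.
In $\Pk$, the only unknown part of the ratio is $C^*$.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\lambda>1$ and $\vartheta=\min\{1,\lambda-1\}/4$.
There are $a>0$ and $m_0$, depending only on $\lambda$, such that for all $m\ge m_0$, $n\ge1$, $\nu\in(0,a]$, and $\beps_p,\beps_q\le0.9$,
\begin{equation}\label{eq:main1}
\cR(\Pk)\asymp\frac1{\sqrt n}+\min\Big\{\beps_p,\ \beps_q,\ \sqrt{\frac dn}\Big\}.
\end{equation}
If also $\beps_p,\beps_q\ge0.1$, then for every $1\le k\le d$,
\begin{equation}\label{eq:main2}
\cR(\cP_k)\asymp\min\Big\{1,\ \sqrt{\frac dn}\Big\}.
\end{equation}
The constants depend only on $\lambda$.
\end{theorem}

The numbers $0.1$ and $0.9$ can be replaced by any constants in $(0,1)$.
By \eqref{eq:main1}, one clean dataset gives a dimension-free rate, so the obstruction is specific to contamination of both datasets.
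The bound does not improve as $\nu\to0$.
By \eqref{eq:main2}, a one-sparse ratio is then as hard to estimate as an arbitrary one.

The next proposition shows that these instances are easy as far as $\theta^*$ is concerned.

\begin{proposition}\label{prop:source}
Let $\Theta$ be the unit $\ell_1$ ball of $\mathbb{R}^d$.
Every instance of $\Pk$ satisfies the boundedness, dependency, incoherence, and smoothness assumptions of \cite{nf2025}, with $k=1$ and constants depending only on $\lambda$ and $a$.
Its outliers have weighted values at most $\nu$.
\end{proposition}

Finally, the threshold $\lambda=1$ cannot be lowered for this weight.

\begin{proposition}\label{prop:high}
If $\lambda<1$ and $\beps_q\le0.9$, then $\cR(\Pk)\lesssim n^{-1/2}+e^{-cm}$, with constants depending only on $\lambda$ and $a$.
\end{proposition}

Both propositions are proved in Appendix \ref{app:props}.
For a fixed small accuracy under heavy contamination, the sample size needed for $C^*$ therefore stays bounded as $m\to\infty$ when $\lambda<1$, and is of order $m^2$ when $\lambda>1$.

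\section{Proof of Main Theorem}\label{sec:proof}

Section \ref{sec:lower} proves the lower bounds.
Section \ref{sec:est} defines the estimator, and Section \ref{sec:upper} proves the upper bounds.

\subsection{Lower Bound}\label{sec:lower}

We use Le Cam's two-point method, with outliers that conceal the difference between the two instances, as in \cite{cgr2018}.

\begin{lemma}\label{lem:two}
Suppose that two instances of $\cP$ have the same $\theta^*$, normalizing terms $C_0,C_1$, and targets with $q_1\ge q_0/2$.
If the laws of the data are at total variation distance less than $1/2$, then $\cR(\cP)\ge|C_1/C_0-1|/3$.
\end{lemma}

\begin{lemma}\label{lem:cw}
Let $\beta>1$, let $z\in(0,1)$ solve $z=\tanh(\beta z)$, and let $q_0(x)\propto\exp(\beta m\bar x^2/2)$.
Then $\E_{q_0}(|\bar x|-z)^4\lesssim m^{-2}$, with a constant depending only on $\beta$.
\end{lemma}

These standard facts are proved in Appendix \ref{app:lower}.
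The Curie--Weiss model $q_0$ has modes near $\bar x=\pm z$, and the weight \eqref{eq:w} discards the negative one.
We perturb it by a quadratic that vanishes to second order at the positive mode.

\medskip
\textit{The instances.}
Set $\beta=(1+\lambda)/2$ and $F(x)=(\bar x-z)^2\in[0,4]$.
For $0\le t\le\vartheta/4$, define
\[
q_t\propto e^{tF}q_0,\qquad p_t=C_te^{\vartheta x_1}q_t.
\]
The model $q_t$ has couplings $\beta/m+2t/m^2$ and fields $-2tz/m$.
Hence both widths are at most $\beta+4t/m+\vartheta\le\lambda$.
Moreover, $q_t\ge q_0/2$, and both $q_t/q_0$ and $p_t/q_0$ lie in $[1/e,e]$.
By symmetry and Lemma \ref{lem:cw},
\[
\E_{q_0}[w_{ij}]\ge\tfrac12\E_{q_0}|\bar x|-4/m\longrightarrow z/2.
\]
Thus Assumption \ref{as:weight} holds with $a=z/32$ for large $m$.

\medskip
\textit{Separation.}
By the symmetry of $q_0$,
\[
\E_{q_t}[\bar x]=-\frac{\E_{q_0}[\bar x\,e^{t\bar x^2}\sinh(2tz\bar x)]}{\E_{q_0}[e^{t\bar x^2}\cosh(2tz\bar x)]}\le-2tze^{-3t}\,\E_{q_0}[\bar x^2]\le-ct.
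\]
Exchangeability gives $1/C_t=\cosh\vartheta+\E_{q_t}[\bar x]\sinh\vartheta$, so
\begin{equation}\label{eq:sep}
C_t/C_0-1\gtrsim t.
\end{equation}

\textit{Concealment.}
Let $(\pi_0,\pi_t)$ stand for either $(p_0,p_t)$ or $(q_0,q_t)$, so that $\pi_t\propto e^{tF}\pi_0$.
Define
\[
\pi_0^\dagger=Z^{-1}\exp\big(tF\mathbf 1\{\bar x\le0\}\big)\pi_0,\qquad1\le Z\le e^{4t}.
\]
This is $\pi_0/Z$ plus a nonnegative measure on $\{\bar x\le0\}$.
It is therefore a contamination of $\pi_0$ by admissible outliers, with ratio $1-1/Z\le4t$.
Since $\pi_t\propto\exp(tF\mathbf 1\{\bar x>0\})\pi_0^\dagger$,
\[
\chi^2(\pi_t\,\|\,\pi_0^\dagger)\le\E_{\pi_0^\dagger}\big(e^{tF\mathbf 1\{\bar x>0\}}-1\big)^2\lesssim t^2\,\E_{q_0}(|\bar x|-z)^4\lesssim\frac{t^2}{m^2}.
\]

Compare the clean instance $(p_t,q_t)$ with the instance $(p_0,q_0)$ contaminated in this way.
The Kullback--Leibler divergence between the laws of the data is $O(nt^2/m^2)$.
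Take $t=c\min\{\beps_p,\beps_q,m/\sqrt n\}$.
Pinsker's inequality, Lemma \ref{lem:two}, and \eqref{eq:sep} give $\cR(\Pk)\gtrsim t$.
Without outliers we have $\chi^2(\pi_t\|\pi_0)\lesssim t^2$, and the choice $t=c/\sqrt n$ gives $\cR(\Pk)\gtrsim n^{-1/2}$.
As $d\asymp m^2$ and $\Pk\subset\cP_k$, both lower bounds in Theorem \ref{thm:main} follow.

\subsection{Estimator}\label{sec:est}

We describe $\hat q$; the construction of $\hat p$ is the same.
Write $\E=\E_{q^*}$, and write $\Ed$ for expectation over the data.
Let $\cA_i$ be the $m$-dimensional space of affine functions of $x_{-i}$.
The local field $u_i=\partial_iU$ belongs to $\cA_i$, satisfies $|u_i|\le\lambda$, and gives
$q^*(x_i\mid x_{-i})=e^{x_iu_i}/(2\cosh u_i)$.

Let $w_i$ be the minimum of $w$ over the two values of $x_i$, and put
\[
\omega_i=(w_i-a)_+^2.
\]
This function does not depend on $x_i$ and vanishes on the outliers.
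Weights that vanish at a boundary play a similar role in truncated score matching \cite{lkw2022}.

Split the sample into blocks $0,\dots,4$ of size $\lfloor n/5\rfloor$.
Let $N=(1-\eps_q)\lfloor n/5\rfloor$, and let $\hE_tf$ be the sum of $f$ over block $t$ divided by $N$.
Thus $\Ed\hE_tf=\E f$ whenever $f$ vanishes on the outliers.
The weighted interaction screening loss is
\[
\cL_{t,i}(f)=\hE_t\big[\omega_ie^{-x_if}\big],\qquad f\in\cA_i.
\]
For each $i$, compute a pilot estimate and then three Newton steps:
\begin{gather*}
u_i^0=\operatorname*{argmin}_{f\in\cA_i}\cL_{0,i}(f),\qquad M_i=\big(\nabla^2\cL_{4,i}(u_i^0)\big)^{-1},\\
u_i^t=u_i^{t-1}-M_i\nabla\cL_{t,i}(u_i^{t-1}),\qquad t=1,2,3.
\end{gather*}
The iterates depend neither on the unknown factor $N$ nor on the inner product chosen on $\cA_i$.
With $y^{[i]}=(y_1,\dots,y_i,1,\dots,1)$, telescoping gives $U(y)-U(1,\dots,1)=\sum_i(y_i-1)u_i(y^{[i]})$.
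We therefore define the Ising model
\[
\hat q(y)\propto\exp\Big(\sum_i(y_i-1)\,u_i^3(y^{[i]})\Big).
\]
If a minimizer or an inverse does not exist, let $\hat q$ be uniform.

\subsection{Estimation Error}\label{sec:upper}

Put $\sigma=\sqrt{m/N}$ and $\rho=\sqrt m\,\sigma=m/\sqrt N$.
From here on, constants depend on $(\lambda,L,a,\gamma)$, and $\rho$ is below a sufficiently small such constant.
``With high probability'' means with failure probability at most a small fixed multiple of $\gamma$.
We use a bounded number of such events.

Let $\mu_i=\omega_i\sech(u_i)\,q^*$, a measure of mass at most one.
For functions attached to coordinate $i$, let $\|\cdot\|_s$ be the $L^s(\mu_i)$ norm for finite $s$, and write $\|\cdot\|=\|\cdot\|_2$.
The norm $\|\cdot\|_\infty$ is the maximum over the whole cube.
Set $\xi_i=x_ie^{-x_iu_i}$.
For any function $\Delta$ of $x_{-i}$,
\begin{equation}\label{eq:id}
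\E[\xi_ie^{-x_i\Delta}\mid x_{-i}]=-\sinh(\Delta)\sech u_i,\qquad
\E[e^{-x_i(u_i+\Delta)}\mid x_{-i}]=\cosh(\Delta)\sech u_i.
\end{equation}
The first expression has no quadratic term in $\Delta$, which is the reason for choosing this loss.
The next three lemmas are proved in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:geom}
Every $f\in\cA_i$ satisfies
\begin{equation}\label{eq:norms}
|\partial f|\lesssim\|f\|,\quad\|f\|_\infty\lesssim m^{1/2}\|f\|,\quad\|f\|_3\lesssim m^{1/6}\|f\|,\quad\|f\|_6\lesssim m^{1/3}\|f\|.
\end{equation}
For all $g_1\in\cA_1,\dots,g_m\in\cA_m$,
\begin{equation}\label{eq:orth}
\E\Big(\sum_i\omega_i\xi_ig_i\Big)^2\lesssim\sum_i\|g_i\|^2.
\end{equation}
\end{lemma}

Give $\cA_i$ the inner product of $L^2(\mu_i)$.
Let $\kappa_{i,x}\in\cA_i$ represent evaluation at $x$, so that $f(x)=\langle f,\kappa_{i,x}\rangle$ and $\|\kappa_{i,x}\|\lesssim\sqrt m$.
Write $\Delta_i^t=u_i^t-u_i$ and $B_i=I-M_i$.
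Superscripts on $B_i$ are powers, while those on $u,\Delta,Y,R,G,g$ index the step.
By \eqref{eq:id},
\begin{equation}\label{eq:rec}
\Delta_i^t=B_i\Delta_i^{t-1}+M_i(Y_i^t-R_i^t),\qquad
Y_i^t=(\hE_t-\E)\big[\omega_i\xi_ie^{-x_i\Delta_i^{t-1}}\kappa_{i,x}\big],
\end{equation}
where $R_i^t$ is the orthogonal projection of $\sinh(\Delta_i^{t-1})-\Delta_i^{t-1}$ onto $\cA_i$.
If $\|\Delta_i^{t-1}\|\lesssim\sigma$, then $\|\Delta_i^{t-1}\|_\infty\le1$ by \eqref{eq:norms}, and so
\begin{equation}\label{eq:R}
\|R_i^t\|\le\|\Delta_i^{t-1}\|_6^3.
\end{equation}

\begin{lemma}\label{lem:pilot}
There is an event $\Omega_0$ of high probability, determined by blocks $0$ and $4$, on which, for all $i$,
\[
\|\Delta_i^0\|\lesssim\sigma,\qquad\|\Delta_i^0\|_6\lesssim m^{1/6}\sigma,\qquad\|M_i\|\le2,\qquad\|B_i\|\le m^{-1/3}.
\]
\end{lemma}

\begin{lemma}\label{lem:steps}
There are events $\Omega_2\subset\Omega_1\subset\Omega_0$ of high probability, with $\Omega_t$ determined by blocks $0,\dots,t$ and $4$, such that the following hold.
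\begin{enumerate}
\item[(a)] On $\Omega_t$, $t=1,2$, we have $\max_i\|\Delta_i^t\|\lesssim\sigma$ and $\sum_i\|\Delta_i^t\|_6^6\lesssim m\sigma^6$.
\item[(b)] On $\Omega_2$, we can write $\Delta_i^2=v_{1,i}+v_{2,i}+\eta_i$ in $\cA_i$, where $\sum_i\|\eta_i\|\lesssim1$ and the functions $V_s=\sum_iv_{s,i}^2$ satisfy $\E(V_s-1)_+\le1/m$ for $s=1,2$.
\end{enumerate}
\end{lemma}

We also use the following form of Bernstein's inequality, which follows from $e^x\le1+x+x^2$ for $|x|\le1$.
If $f$ vanishes on the outliers, then
\begin{equation}\label{eq:bern}
\log\Ed\exp\big(s(\hE_t-\E)f\big)\le s^2\E[f^2]/N\qquad\text{for }|s|\le N/\|f\|_\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $y$, and let $D(y)=\sum_i(y_i-1)\Delta_i^3(y^{[i]})$ be the error in the exponent of $\hat q$.
Iterating \eqref{eq:rec} gives
\[
D(y)=D_0(y)+\sum_{t=1}^3(\hE_t-\E)W_t,\qquad W_t=\sum_i\omega_i\xi_ie^{-x_i\Delta_i^{t-1}}g_i^t,
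\]
where $g_i^t=(y_i-1)M_iB_i^{3-t}\kappa_{i,y^{[i]}}$, and $D_0$ collects the terms $B_i^3\Delta_i^0$ and $-B_i^{3-t}M_iR_i^t$.
Here we used that $M_i$ and $B_i$ are self-adjoint.

\textit{Control of $D_0$.}
On $\Omega_2$, \eqref{eq:R} and Lemma \ref{lem:pilot} give $\sum_i\|R_i^1\|\lesssim m^{3/2}\sigma^3=\rho^3$.
Lemma \ref{lem:steps}(a) and Cauchy--Schwarz give $\sum_i\|R_i^t\|\lesssim m\sigma^3=\rho^3/\sqrt m$ for $t=2,3$.
Therefore
\[
|D_0(y)|\lesssim\sqrt m\,\big(\sigma+m^{-2/3}\rho^3+m^{-1/2}\rho^3\big)\lesssim\rho.
\]

\textit{Control of $W_t$.}
We claim that on $\Omega_{t-1}$,
\begin{equation}\label{eq:W}
\|W_t\|_\infty\lesssim m^2,\qquad\E[W_t^2]\lesssim m^2.
\end{equation}
We have $\|g_i^t\|\lesssim m^{1/2-(3-t)/3}$, so the first bound follows from \eqref{eq:norms}.
By \eqref{eq:orth},
\[
\|W_t\|_{L^2(q^*)}\lesssim m+\Big\|\sum_i\omega_i|g_i^t\Delta_i^{t-1}|\Big\|_{L^2(q^*)}.
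\]
For $t\le2$, H\"older's inequality bounds the last term by a constant times
\[
\sum_i\|g_i^t\|_3\|\Delta_i^{t-1}\|_6\lesssim m\cdot m^{1/3}\cdot m^{1/6}\sigma=m\rho.
\]
For $t=3$, use Lemma \ref{lem:steps}(b).
The functions $\eta_i$ contribute at most a constant times $\sum_i\|g_i^3\|\,\|\eta_i\|_\infty\lesssim m$.
Let $Q=\sum_i(\omega_ig_i^3)^2$, so that $\E Q\lesssim m^2$ and $\|Q\|_\infty\lesssim m^3$.
Then
\[
\E\Big(\sum_i\omega_i|g_i^3v_{s,i}|\Big)^2\le\E[QV_s]\le\E Q+\|Q\|_\infty\E(V_s-1)_+\lesssim m^2,
\]
which proves \eqref{eq:W}.

Both $W_t$ and $\Omega_{t-1}$ are independent of block $t$.
Apply \eqref{eq:bern} conditionally with $s=\pm3/\rho$, which is allowed because $N/\|W_t\|_\infty\gtrsim\rho^{-2}$.
The arithmetic--geometric mean inequality over the three steps yields
\begin{equation}\label{eq:D}
\Ed\big[\mathbf 1_{\Omega_2}e^{|D(y)|/\rho}\big]\lesssim1\qquad\text{for every }y.
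\end{equation}

\textit{Normalization.}
We have $\log(\hat q/q^*)=D-\log\E e^D$.
Jensen's inequality gives $\exp(|\log\E e^D|/\rho)\le\E e^{|D|/\rho}$.
By \eqref{eq:D}, Fubini's theorem, and Cauchy--Schwarz,
\[
\Ed\Big[\mathbf 1_{\Omega_2}\exp\Big(\frac1{2\rho}\Big|\log\frac{\hat q(y)}{q^*(y)}\Big|\Big)\Big]\lesssim1\qquad\text{for every }y.
\]
The same holds for $\hat p/p^*$.
Replace $\rho$ by the larger of its values for the two samples, which is of order $\sqrt{d/n^*}$.
By independence, the bound also holds for $\hat r/r^*$, where $\hat r=\hat p/\hat q$, on the intersection $\Omega$ of the two good events.
For $\rho\le1/4$ we have $|e^x-1|\le4\rho\,e^{|x|/(2\rho)}$.
Hence
\[
\Ed\big[\mathbf 1_\Omega\|\hat r-r^*\|_{L^1(q^*)}\big]=\sum_yp^*(y)\,\Ed\big[\mathbf 1_\Omega|\hat r(y)/r^*(y)-1|\big]\lesssim\rho,
\]
and likewise for $\|\hat p-p^*\|_1$ and $\|\hat q-q^*\|_1$.
Markov's inequality completes the proof.
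\end{proof}

Theorem \ref{thm:upper} and $\cR\le1$ give the upper bound in \eqref{eq:main2}.
In $\Pk$, the functions $e^{\pm\vartheta x_1}$ are bounded above and below, so the two sample versions of \eqref{eq:C} have errors $O(n^{-1/2}+\beps_p)$ and $O(n^{-1/2}+\beps_q)$.
Using whichever of the three estimators has the smallest bound gives the upper bound in \eqref{eq:main1}.
This proves Theorem \ref{thm:main}.

\section{Conclusion}

Doubly strong robustness with a logarithmic sample size holds for the difference parameter but cannot hold for the density ratio in general.
With a nonparametric target, small outlier weights do not improve the rate for the normalizing term.
With Ising models of width above one, heavy contamination of both datasets can make the ratio as expensive as the two densities.

The critical width $\lambda=1$, and upper bounds for weights that are not smooth, remain open here.
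Our upper bound is also statistical: the parameters of $\hat p$ and $\hat q$ come from convex minimization and linear algebra, but we give no efficient way to compute their partition functions.

\appendix

\section{Proof of Theorem \ref{thm:np}}\label{app:np}

Write $s(x)=x_1^2/8$, $Z=\E_{q^*}e^s=1/C^*\in[1,4]$, and $\epsilon=\max\{\beps_q,1/n\}$.

\subsection{Upper Bound}

Since $0<e^{-s}\le1$, the reference sample mean of $e^{-s}$ estimates $C^*$ with expected error at most $\beps_p+n^{-1/2}$.

Alternatively, let $\tau=\epsilon^{-1/\alpha}$, and let $\hat Z\ge1$ be the target sample mean of $\min\{e^s,\tau\}$.
The errors from truncation, contamination, and sampling give
\[
\Ed|\hat Z-Z|\le4\tau^{1-\alpha}+\beps_q\tau+\sqrt{(4\tau^{2-\alpha}+\beps_q\tau^2)/n}\lesssim\epsilon^{1-1/\alpha}.
\]
The estimator $\hat C=1/\hat Z$ has loss $|Z/\hat Z-1|\le|\hat Z-Z|$.
Choose the estimator with the smaller bound and apply Markov's inequality.

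\subsection{Lower Bound}

Let $q_0=\varphi$, so that $Z_0=2/\sqrt3$ and $\E_{q_0}e^{\alpha s}\le\sqrt2$.
First increase the variance of $x_1$ to $1+c/\sqrt n$.
This stays in the class, changes each of the two distributions by $O(c^2/n)$ in Kullback--Leibler divergence, and changes $Z$ by order $c/\sqrt n$.
Lemma \ref{lem:two} gives $\cR\gtrsim n^{-1/2}$.

Next suppose that $t=\min\{\beps_p,\epsilon^{1-1/\alpha}\}$ is positive.
Put $\tau=t^{-1/(\alpha-1)}\ge1$ and $\eta=\tau^{-\alpha}/10$.
Then $\eta\le\epsilon/10$ and $\eta\tau=t/10$.
Let $G$ be uniform on the rectangle
\[
\{x_1>0,\ 2\tau\le e^{s}\le3\tau\}\times[A,A+1],
\]
with $A$ so large that the rectangle lies in $O_\nu$.
Set $q_1=(1-\eta)q_0+\eta G$.
Then $q_1\ge\varphi/2$ and $\E_{q_1}e^{\alpha s}\le\sqrt2+9/10\le4$.
Also $Z_1-Z_0\ge\eta(2\tau-Z_0)\ge0.08\,t$, so $|C_1/C_0-1|\ge t/50$.

The corresponding reference distribution is $p_1=(1-\eta')p_0+\eta'G'$, where $G'\propto e^sG$ and $\eta'\le3\eta\tau\le\beps_p$.
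Thus $p_1$ is an admissible contamination of $p_0$.
If $\beps_q\ge1/n$, then $q_1$ is also an admissible contamination of $q_0$.
Otherwise, leave $q_0$ clean; the laws of the two target samples are then at distance at most $n\eta\le1/10$.
In either case, comparison with the clean instance $(p_1,q_1)$ in Lemma \ref{lem:two} gives $\cR\ge t/150$. \qed

\section{Proofs of Propositions in Section \ref{sec:results}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:source}]
The features take values $\pm1$, and $|\theta^Th|\le1$ on $\Theta$.
With Assumption \ref{as:weight}, this gives all the boundedness assumptions.
An outlier has $w=\nu/e$, so its weighted values are at most $\nu$.

The weighted Fisher information of \cite{nf2025} is $\E_{p^*}[w]\Cov_{\tilde p}(h)$, where $\tilde p\propto wp^*$.
Its derivatives in $\theta$ are $\E_{p^*}[w]$ times third cumulants of bounded variables, which gives smoothness for $k=1$.

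Any feature $g\ne x_1$ contains some $x_j$ with $j\ne1$.
As $(x_1,x_j)$ varies, $(x_1,g)$ takes all four sign patterns, each with conditional probability at least $c$.
Each pattern therefore has $\tilde p$-probability at least $c\,\E_{p^*}[w_{1j}]\gtrsim1$.
It follows that $\Var_{\tilde p}(x_1)\gtrsim1$ and
\[
\frac{|\Cov_{\tilde p}(g,x_1)|}{\Var_{\tilde p}(x_1)}=\tfrac12\big|\E_{\tilde p}[g\mid x_1=1]-\E_{\tilde p}[g\mid x_1=-1]\big|\le1-c.
\]
These are the dependency and incoherence assumptions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
We use the following result of \cite{kulske}.
If the Dobrushin influence matrix of a distribution has row and column sums at most $\lambda<1$, and changing coordinate $j$ changes $f$ by at most $l_j$, then $P(f\le\E f-t)\le\exp(-c(\lambda)t^2/\sum_jl_j^2)$.

For an Ising model the influences are at most $|J_{ij}|$.
Taking $f=w$, with $l_j=2/m$ and $\E_{q^*}w\ge4a$, gives $q^*(w\le a)\le e^{-cm}$.
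Also $q^*(w>a)\ge3a$.
The target observations with $w>a$ are i.i.d.\ from $q^*(\cdot\mid w>a)$, and their number is binomial with mean of order $n$.
Their average of $e^{\vartheta x_1}$, taken to be $1$ if there are none, estimates $1/C^*$ with expected error $O(n^{-1/2}+e^{-cm})$.
\end{proof}

\section{Proofs of Lemmas in Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:two}]
For every $\hat r$,
\[
|C_1/C_0-1|=\|r_1-r_0\|_{L^1(q_0)}\le\|\hat r-r_0\|_{L^1(q_0)}+2\|\hat r-r_1\|_{L^1(q_1)}.
\]
If $t<|C_1/C_0-1|/3$, the two events that the loss is at most $t$ are disjoint.
Their probabilities under the respective instances sum to at most one plus the total variation distance, which is less than $3/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cw}]
We use the Hubbard--Stratonovich identity
\[
e^{\beta m\bar x^2/2}\propto\int e^{-my^2/(2\beta)+my\bar x}\,dy.
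\]
It represents $q_0$ as follows.
Draw $Y$ with density proportional to $e^{-m\Phi(y)}$, where $\Phi(y)=y^2/(2\beta)-\log\cosh y$, and then draw independent spins of mean $\tanh Y$.

The even function $\Phi$ grows quadratically and is minimized exactly at $\pm\beta z$.
Strict concavity of $\tanh$ on $(0,\infty)$ gives $\Phi''(\beta z)>0$.
Hence $\Phi(y)-\Phi(\beta z)\asymp(|y|-\beta z)^2$ on $\mathbb{R}$, and $\E(|Y|-\beta z)^4\lesssim m^{-2}$.
Conditional independence gives $\E(\bar x-\tanh Y)^4\lesssim m^{-2}$.
Finally, $\big||\bar x|-z\big|\le|\bar x-\tanh Y|+\big||Y|-\beta z\big|$.
\end{proof}

\section{Proofs of Lemmas in Section \ref{sec:upper}}\label{app:upper}

Let $A_jf$ be the unweighted average of $f$ over the two values of $x_j$.
Conditional spin probabilities are bounded below, so $A_jf\lesssim\E[f\mid x_{-j}]$ for $f\ge0$.

\subsection{Variance Lemma}

\begin{lemma}\label{lem:var}
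If $f_i$ does not depend on $x_i$ for each $i$, then
\[
\E\Big(\sum_i\xi_if_i\Big)^2\lesssim\sum_i\E\big[f_i^2+|\partial f_i|^2\big].
\]
\end{lemma}

\begin{proof}
The diagonal terms are bounded because $|\xi_i|\le e^\lambda$.
For $i\ne j$, condition on all other spins.
The conditional density is $Z^{-1}\exp(sx_i+s'x_j+J_{ij}x_ix_j)$ for some $s,s'$, and $Z\ge4$ by Jensen's inequality.
Its product with $\xi_i\xi_j$ is
\[
Z^{-1}x_ix_je^{-J_{ij}x_ix_j}=Z^{-1}(x_ix_j\cosh J_{ij}-\sinh J_{ij}).
\]
The conditional mean of $\xi_i\xi_jf_if_j$ is therefore
\[
\frac4Z\big\{\cosh(J_{ij})\,\partial_jf_i\,\partial_if_j-\sinh(J_{ij})\,A_jf_i\,A_if_j\big\}.
\]
It follows that
\[
|\E[\xi_i\xi_jf_if_j]|\lesssim\E\big[(\partial_jf_i)^2+(\partial_if_j)^2\big]+|J_{ij}|\,\E[f_i^2+f_j^2].
\]
Sum over $i\ne j$ and use $\sum_j|J_{ij}|\le\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:geom}}

Write $f=v_0+\sum_{j\ne i}v_jx_j$.
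Set $\psi_j=(w_{ij}-2a)_+$ and $S=\sum_{j\ne i}v_j\psi_j\xi_j$.
The function $\psi_j$ does not depend on $x_j$, and $\E\psi_j\ge2a$.
Since $w_{ij}$ is a minimum of four functions with gradients bounded by $L$, we have $|\partial\psi_j|\le2L$.
By \eqref{eq:id} and Lemma \ref{lem:var},
\[
\E[fS]=\sum_{j\ne i}v_j^2\,\E[\psi_j\sech u_j]\gtrsim|\partial f|^2,\qquad\E[S^2]\lesssim|\partial f|^2.
\]
The function $S$ vanishes unless $\omega_i>a^2$.
Cauchy--Schwarz thus gives $|\partial f|^2\lesssim\|f\|\,|\partial f|$.

Since $\E\omega_i\ge9a^2$, the mass of $\mu_i$ is bounded below, and so $|f|\lesssim\|f\|$ at some point.
The oscillation of $f$ is at most $2\sqrt m\,|\partial f|$.
This gives the bound on $\|f\|_\infty$.
The rest of \eqref{eq:norms} follows from $\|f\|_s^s\le\|f\|_\infty^{s-2}\|f\|^2$.

For \eqref{eq:orth}, by Lemma \ref{lem:var} it suffices to show that $\E|\partial(\omega_ig)|^2\lesssim\|g\|^2$ for $g\in\cA_i$.
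Put $\phi=\sqrt{\omega_i}\le1$, so that $|\partial\phi|^2\le2L^2$.
The product rule gives
\[
\partial_j(\omega_ig)=A_j\omega_i\,\partial_jg+2\,A_j\phi\,A_jg\,\partial_j\phi.
\]
We have $(A_j\phi)^2\lesssim\E[\omega_i\mid x_{-j}]$.
Neither $A_jg$ nor $\partial_j\phi$ depends on $x_j$, and $|A_jg|\le|g|+|\partial_jg|$.
Hence
\[
\E(\partial_j(\omega_ig))^2\lesssim(\partial_jg)^2+\E\big[\omega_ig^2(\partial_j\phi)^2\big].
\]
Summing over $j$ gives $\E|\partial(\omega_ig)|^2\lesssim|\partial g|^2+\E[\omega_ig^2]\lesssim\|g\|^2$. \qed

\subsection{Concentration Lemma}

\begin{lemma}\label{lem:conc}
Fix functions $\zeta_i$ with $\|\zeta_i\|_\infty\lesssim1$ and operators $T_i$ on $\cA_i$ with $\|T_i\|\lesssim1$.
Let $Y_i=(\hE_t-\E)[\omega_i\zeta_i\kappa_{i,x}]$.
Then:
\begin{enumerate}
\item[(a)] $\Ed|(T_iY_i)(y)|^6\lesssim\sigma^6$ for all $i$ and $y$.
\item[(b)] With high probability, $\max_i\|Y_i\|\lesssim\sigma$.
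\item[(c)] With high probability, $\max_i\|(\hE_t-\E)[\omega_i\zeta_i\,\kappa_{i,x}\otimes\kappa_{i,x}]\|\le m^{-1/3}/10$.
\item[(d)] If $\zeta_i=\xi_i$, then with high probability $V=\sum_i(T_iY_i)^2$ satisfies $\E(V-1)_+\le1/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_i=T_i^*\kappa_{i,y}$.
Then $\|g_i\|^2\lesssim m$, $\|g_i\|_\infty\lesssim m$, and $(T_iY_i)(y)=(\hE_t-\E)[\omega_i\zeta_ig_i]$.
Applying \eqref{eq:bern} with $s=\pm1/\sigma$ proves (a).

For (b) and (d), consider a sum $S=\sum_lS_l$ of independent centered vectors in dimension $m$, with $\Cov(S)\preceq vI$ and $|S_l|^2\le v$.
Expanding the square gives
\begin{equation}\label{eq:four}
\Ed|S|^2\le mv,\qquad\Var|S|^2\le\sum_l\Ed|S_l|^4+2\operatorname{tr}(\Cov(S)^2)\le3mv^2.
\end{equation}
Since $\int\kappa_{i,x}\otimes\kappa_{i,x}\,d\mu_i=I$, this applies to $Y_i$ with $v\asymp1/N$.
Chebyshev's inequality gives $P(\|Y_i\|^2>(1+K)mv)\le3/(K^2m)$, and a union bound proves (b).

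For (d), take $S=((T_iY_i)(y))_{i\le m}$.
By \eqref{eq:orth}, its variance in any unit direction is $O(\sigma^2)$.
Its summands have squared length $O(m^3/N^2)=O(\rho^2\sigma^2)$.
Thus \eqref{eq:four} holds with $v\asymp\sigma^2$, giving $\Ed V(y)\lesssim\rho^2$ and $\Var V(y)\lesssim\rho^4/m$.
For small $\rho$ we have $\Ed V(y)\le1/2$, and then $(V(y)-1)_+\le(V(y)-\Ed V(y))^2$.
Average over $y\sim q^*$ and apply Markov's inequality.

For (c), we use the matrix Bernstein inequality \cite{tropp}.
For independent centered symmetric $m\times m$ matrices with $\|S_l\|\le R$ and $\|\sum_l\Ed S_l^2\|\le v$, it states that
\[
P\Big(\Big\|\sum_lS_l\Big\|\ge s\Big)\le2m\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).
\]
Here $R,v\lesssim\sigma^2$.
After a union bound over $i$, the failure probability is at most $2m^2\exp(-cm^{1/3}/\rho^2)$, which is small uniformly in $m$ when $\rho$ is small.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pilot}}

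Let $G_i^t=\hE_t[\omega_i\xi_i\kappa_{i,x}]$, whose summands are centered by \eqref{eq:id}.
Write $G_i=G_i^0=-\nabla\cL_{0,i}(u_i)$ and $H_i=\nabla^2\cL_{0,i}(u_i)$, so that $\Ed H_i=I$.
With high probability, for all $i$,
\begin{equation}\label{eq:good}
\|G_i\|\lesssim\sigma,\qquad\|H_i-I\|\le m^{-1/3}/10,\qquad\|G_i\|_6^6+\hE_0\big[\omega_i|G_i|^6\big]\lesssim m\sigma^6.
\end{equation}
The first two bounds are Lemma \ref{lem:conc}(b,c).
For the third, an observation $X$ contributes $O(m/N)=O(\sigma^2)$ to $G_i(X)$.
Given $X$, the sum of the other contributions has sixth moment $O(\sigma^6)$, by Lemma \ref{lem:conc}(a) and Jensen's inequality.
Both terms in the third bound therefore have expectation $O(\sigma^6)$, and we apply Markov's inequality to their sum over $i$.

On the event \eqref{eq:good}, $\hE_0[\omega_if^2]\lesssim\|f\|^2$ for all $f\in\cA_i$, including constants.
Also $\|G_i\|_\infty\le1$.
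Expanding $e^{-x_iG_i}$ to first order, and using the Cauchy--Schwarz and H\"older inequalities,
\[
\|\nabla\cL_{0,i}(u_i+G_i)\|\lesssim\|(H_i-I)G_i\|+\big(\hE_0[\omega_i|G_i|^4]\big)^{1/2}\lesssim m^{-1/3}\sigma+m^{1/3}\sigma^2\lesssim m^{-1/6}\sigma.
\]
On the ball $\|f-u_i\|\le c/\sqrt m$ we have $\|f-u_i\|_\infty\le1$, so $\nabla^2\cL_{0,i}(f)\succeq H_i/e\succeq I/4$.
The loss is convex everywhere, and $\sigma=\rho/\sqrt m$ is much smaller than the radius of this ball.
Hence the minimizer exists, is unique, and satisfies $\|\Delta_i^0-G_i\|\lesssim m^{-1/6}\sigma$.
Both bounds on $\Delta_i^0$ now follow from \eqref{eq:norms} and \eqref{eq:good}.

Given block $0$, \eqref{eq:id} shows that the mean of $\nabla^2\cL_{4,i}(u_i^0)$ has quadratic form $f\mapsto\int\cosh(\Delta_i^0)f^2\,d\mu_i$.
For $\|f\|=1$, this differs from $1$ by at most
\[
\|\Delta_i^0\|_6^2\|f\|_3^2\lesssim m^{2/3}\sigma^2=\rho^2m^{-1/3}.
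\]
Together with Lemma \ref{lem:conc}(c), this gives $\|\nabla^2\cL_{4,i}(u_i^0)-I\|\le m^{-1/3}/5$ for all $i$ with high probability.
The bounds on $M_i$ and $B_i$ follow. \qed

\subsection{Proof of Lemma \ref{lem:steps}}

Let $t\in\{1,2\}$, and condition on blocks $0,\dots,t-1$ and $4$.
On $\Omega_{t-1}$ we have $\|\Delta_i^{t-1}\|\lesssim\sigma$ and $\|\Delta_i^{t-1}\|_6\lesssim m^{1/6}\sigma$ for all $i$.
By \eqref{eq:R}, $\|R_i^t\|\lesssim\sqrt m\,\sigma^3=\rho^2\sigma/\sqrt m$.
Therefore $B_i\Delta_i^{t-1}-M_iR_i^t$ has norm $O(m^{-1/3}\sigma)$, and by \eqref{eq:norms} its $L^6$ norm is $O(\sigma)$.
Lemma \ref{lem:conc}(a,b) and Markov's inequality give, with high probability,
\[
\max_i\|M_iY_i^t\|\lesssim\sigma,\qquad\sum_i\|M_iY_i^t\|_6^6\lesssim m\sigma^6.
\]
With \eqref{eq:rec}, this proves (a), first for $t=1$ and then for $t=2$.

Under the same conditioning,
\[
\Ed\|Y_i^t-G_i^t\|^2\lesssim\frac mN\|\Delta_i^{t-1}\|^2\lesssim\sigma^4.
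\]
Hence $\sum_i\|Y_i^t-G_i^t\|\lesssim m\sigma^2=\rho^2$ with high probability.
Set $v_{1,i}=B_iM_iG_i^1$ and $v_{2,i}=M_iG_i^2$.
By \eqref{eq:rec}, the remainder is
\[
\eta_i=B_i^2\Delta_i^0+\sum_{t=1}^2B_i^{2-t}M_i(Y_i^t-G_i^t-R_i^t),
\]
and so $\sum_i\|\eta_i\|\lesssim m^{1/3}\sigma+\rho^2+\rho^3\lesssim1$.
Finally, the operators $B_i$ and $M_i$ are independent of blocks $1$ and $2$, so Lemma \ref{lem:conc}(d) gives the bounds on $V_1$ and $V_2$.
Including these events in $\Omega_2$ proves (b). \qed

\end{document}
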